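# A critical load for kernel collapse in deep Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The prior of a Bayesian neural network is a superposition of Gaussian processes. Theories of feature learning often evaluate it on binary labels at small or vanishing noise $\kappa$. We ask whether the noiseless limit exists when the number of samples $P=\alpha N$ is proportional to the width. For deep erf networks with weight variance $g$, bias variance $g_b$ and well-conditioned inputs, we prove that the answer changes at the critical load

$$\alpha_c=\min\Big\{1,\frac{1}{2(g+g_b)}\Big\}.$$

Below $\alpha_c$ the evidence converges and the posterior kernel keeps full rank. Above $\alpha_c$ the evidence diverges as $\kappa^{-(\alpha-\alpha_c)N/2}$, to leading order in the exponent, and the gradient response of the trained network vanishes. If $g+g_b>1/2$, which includes every critical or chaotic prior, almost all eigenvalues of the output kernel drop to the noise level at the transition. The results concern the exact posterior and hold in either order of the limits $N\to\infty$ and $\kappa\to0$.

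## 1 Introduction

A network learns features when its internal kernels depend on the training labels. Fischer et al. (2024) describe this process by writing the prior density of the labels, also called the evidence, as

$$p_\kappa(Y|X)=\int \mathcal N(Y|0,C+\kappa\mathbb I)\,p(C)\,dC. \tag{1}$$

Conditioning on data gives more weight to the kernels $C$ that explain the labels well. Their quantitative results use the activation $\phi=\mathrm{erf}$, binary labels and small noise, and their analysis of the feature scale sets $\kappa=0$.

At $\kappa=0$ the integrand in (1) is unbounded near singular kernels. These kernels are very rare under the prior, but their reward grows with the number of samples. Does the superposition still converge in the proportional limit? If not, which kernels take over?

The answer comes from comparing three ways of fitting binary labels to a precision $\epsilon=\sqrt\kappa$. The network can tune each output separately, which has prior probability about $\epsilon^{P}$. It can let one neuron carry the label and switch off the other readout weights, which has probability about $\epsilon^N$. Or it can saturate a whole layer. Because erf and the prior both have Gaussian tails, this last option also costs a power of $\epsilon$, namely $\epsilon^{N/(2(g+g_b))}$. The main work is to prove that nothing a deep non-linear network can do is cheaper than the best of these three.

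Our contributions are:

- the exact critical load at which the noiseless evidence ceases to be finite, for any fixed depth of at least two hidden layers;
- the rate of divergence above it, with error bounds uniform in width and noise;
- a discontinuous change of the posterior at this load, visible in the gradient response and, for $g+g_b>1/2$, in the effective rank of the kernel;
- a dimension-free density estimate that ties the transition to the probability of vanishing gradients under the prior.

## 2 Related works

At fixed $P$, wide Bayesian networks converge to the posterior of the neural network Gaussian process, or NNGP (Hron et al., 2020). With a rescaled output they are described by large deviations of the kernels (Lauditi et al., 2025; Papagiannouli et al., 2026). In the proportional limit, deep linear networks are solved, including at zero noise (Li & Sompolinsky, 2021; Hanin & Zlokapa, 2023). Activations close to the identity have been treated by Hanin & Zlokapa (2024) and Hanin & Jiang (2026).

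For a fixed non-linearity, Pacelli et al. (2023) and Baglioni et al. (2026) use equivalence assumptions under which the NNGP kernel is rescaled. The latter also report an abrupt departure from their theory in deep ReLU networks at large load. Fischer et al. (2024) allow all kernel entries to adapt and solve the resulting equations for $\alpha\ll1$. We study the exact posterior at every $\alpha$, but only in the limit of small noise. We are not aware of an earlier determination of a critical load for this limit.

Collapse of hidden representations was observed by Papyan et al. (2020). In Bayesian networks, van Meegen & Sompolinsky (2024) find low-rank codes when the readout is scaled down with the width. Gawade et al. (2026) derive a gradual collapse across the layers of linear networks. The collapse found here occurs in the standard scaling, at fixed depth, and has a sharp onset.

Exponents of the evidence are the subject of singular learning theory (Watanabe, 2009). For analytic models on compact parameter sets they are rational numbers that do not depend on the choice of a smooth positive prior. Our exponent varies continuously with the prior variance, because it is produced by weights that escape to infinity. Gradient responses were linked to criticality by Schoenholz et al. (2017), and their positive moments in ReLU networks were computed by Hanin & Nica (2020). We need their negative moments of order $N$.

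## 3 Noiseless limit of the Bayesian network posterior

### 3.1 Network prior

We use the architecture of Fischer et al. (2024),

$$h^{(0)}_\mu=W^{(0)}x_\mu+b^{(0)},\qquad h^{(l)}_\mu=W^{(l)}\phi\big(h^{(l-1)}_\mu\big)+b^{(l)}\quad(1\le l\le L),\qquad f_\mu=h^{(L)}_\mu\in\mathbb R,$$

with $\phi=\mathrm{erf}$ and $L\ge2$ hidden layers of width $N$. There are $P=\lfloor\alpha N\rfloor$ inputs $x_\mu\in\mathbb R^D$ with arbitrary labels $y_\mu\in\{-1,1\}$, observed with Gaussian noise of variance $\kappa$.

All parameters are independent centered Gaussians. The weights have variance $g_0/D$ in the input layer, $g/N$ in the hidden layers and $g_L/N$ in the readout. The biases have variance $g_b$. We take $g,g_L,g_b>0$ and write

$$v=g+g_b,\qquad \alpha_c=\min\{1,1/(2v)\}.$$

The input kernel is $C^{(0)}_{\mu\nu}=g_0\,x_\mu\cdot x_\nu/D+g_b$. We assume throughout that, for a fixed $\sigma\in(0,1]$,

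$$C^{(0)}\succeq\sigma^2\mathbb I,\qquad C^{(0)}_{\mu\mu}\le v\quad\text{for all }\mu. \tag{2}$$

The first condition holds with high probability for Gaussian mixtures such as XOR in dimension $D\ge2P$. The second holds when the input variance is set to the fixed point of the variance recursion, as in Fischer et al. (2024).

Integrating out the readout gives (1) with the output kernel

$$C_{\mu\nu}=\frac{g_L}{N}\,\phi\big(h^{(L-1)}_\mu\big)\cdot\phi\big(h^{(L-1)}_\nu\big)+g_b .$$

Constants below may depend on $g,g_L,g_b,L,\sigma,\alpha$ and the stated tolerances. They do not depend on $N$, $D$, $\kappa$ or the particular data.

### 3.2 Critical load for the evidence

**Theorem 1.** *For all $\alpha,\eta>0$ there is a constant $A$ such that, for all $N\ge A$ and $0<\kappa\le1$,*

$$\Big|\frac1N\ln p_\kappa(Y|X)-\frac{(\alpha-\alpha_c)_+}{2}\,\ln\frac1\kappa\Big|\le\eta\ln\frac1\kappa+A. \tag{3}$$

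*Moreover, for every sufficiently large fixed $N$, the following holds as $\kappa\to0$.*

- *If $\alpha<\alpha_c$, then $p_\kappa(Y|X)$ converges to a limit in $(0,e^{AN}]$. The posterior of the hidden layers converges in total variation to a law under which $C$ is almost surely invertible.*
- *If $\alpha>\alpha_c$, then $p_\kappa(Y|X)\to\infty$.*

The proof is in Appendices A–D. The critical load does not depend on the depth, the labels or the readout variance $g_L$, so a fixed feature scale does not move it.

The divergence relies on the labels being discrete. Since $p_\kappa(\cdot|X)$ integrates to one, it exceeds one on at most a fraction $2^{-P}$ of the cube $[-1,1]^P$. Above $\alpha_c$ it diverges at every corner.

Because (3) is uniform in $N$, it also constrains the proportional limit at small fixed noise. Take orthogonal inputs of equal norm and balanced labels. Any rescaled NNGP kernel plus noise then has the form $a\mathbb I+b\mathbf 1\mathbf 1^{\mathsf T}$ with $a>0$, $b\ge0$. Its evidence is at most $(2\pi a)^{-P/2}e^{-P/(2a)}\le1$. Hence no mixture of such kernels reproduces the log-evidence per sample for $\alpha>\alpha_c$ and small $\kappa$.

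### 3.3 Conjugate kernel and training loss

The error signal in the theory of Fischer et al. (2024) is the conjugate kernel

$$\tilde C=\tfrac12(C+\kappa\mathbb I)^{-1}YY^{\mathsf T}(C+\kappa\mathbb I)^{-1}-\tfrac12(C+\kappa\mathbb I)^{-1}.$$

Its trace is the derivative of $\ln\mathcal N(Y|0,C+\kappa\mathbb I)$ with respect to $\kappa$. Their relation between this trace and the loss $\mathcal L=\frac12|f-Y|^2$ is therefore exact for posterior averages $\langle\cdot\rangle_\kappa$:

$$\kappa\,\partial_\kappa\ln p_\kappa=\kappa\,\mathrm{tr}\langle\tilde C\rangle_\kappa=\frac{\langle\mathcal L\rangle_\kappa}{\kappa}-\frac P2 .$$

Integrating in $\ln\kappa$ and using (3) gives

$$\frac1{\ln(1/\kappa)}\int_\kappa^1\frac{2\langle\mathcal L\rangle_{s}}{sP}\,\frac{ds}{s}\longrightarrow\min\Big\{1,\frac{\alpha_c}{\alpha}\Big\}$$

as $N\to\infty$ and $\kappa\to0$ at any relative rate. In this averaged sense, each sample contributes $\kappa/2$ to the loss until the critical load is reached. Further samples contribute nothing at leading order.

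## 4 Interplay between vanishing gradients and kernel collapse

### 4.1 The gradient response sets the critical load

For each sample define

$$\chi_\mu=\Big|\frac{\partial f_\mu}{\partial h^{(0)}_\mu}\Big|^2,\qquad Q_\mu=\frac1N\sum_{l=0}^{L-1}\big|h^{(l)}_\mu\big|^2 .$$

The first quantity is the gradient response of a single finite network. The second measures saturation.

By (2), each sample has an independent Gaussian component in the first layer. Given everything else, the outputs are independent, and the noiseless evidence is the average of a product of $P$ one-dimensional densities. We show that each density is controlled by an average of $\chi_\mu^{-1/2}$, up to an arbitrarily small loss in the exponent. The evidence is thus governed by the negative moment $\mathbb E\,\chi_\mu^{-P/2}$, which is at most exponential in $N$ for $\alpha<\alpha_c$.

The edge of chaos is determined by the typical value of the gradient response. The critical load is determined by its lower tail.

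### 4.2 The posterior on both sides of the transition

We measure the effective rank of the output kernel per sample by

$$d_\kappa=\frac{\ln\det(\mathbb I+C/\kappa)}{P\ln(1/\kappa)} .$$

Equivalently, the geometric mean of the eigenvalues of $C+\kappa\mathbb I$ is $\kappa^{1-d_\kappa}$. If $d_\kappa\le\delta^2$, then at most $\delta P$ eigenvalues of $C$ exceed $\kappa^{1-\delta}$.

**Theorem 2.** *Fix $\alpha\neq\alpha_c$ and $\delta>0$. There are $N_0$ and $\kappa_0>0$ such that, for all $N\ge N_0$ and $0<\kappa\le\kappa_0$, the following holds with posterior probability at least $1-e^{-N}$.*

*(a) If $\alpha<\alpha_c$, then $d_\kappa\ge1-\delta$. Every sample has $\chi_\mu\ge\kappa^\delta$ and $Q_\mu\le\delta\ln(1/\kappa)$.*

*(b) If $\alpha>\alpha_c$, then all but $\delta N$ samples have $\kappa^{1+\delta}\le\chi_\mu\le\kappa^{1-\delta}$.*

*(c) If $\alpha>\alpha_c$ and $v>1/2$, then $d_\kappa\le\delta$. All but $\delta N$ samples have $|Q_\mu/\ln(1/\kappa)-\tfrac12|\le\delta$.*

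The proof is in Appendix E. For $v>1/2$ the effective rank jumps from one to zero, at a load where there are still fewer samples than neurons in a layer.

Since $(\phi')^2\le4/\pi$, every critical or chaotic erf prior has $g\ge\pi/4$, so part (c) applies to it. At the critical point $g\approx1.38$, $g_b=0.05$ used by Fischer et al. (2024), the critical load is $\alpha_c\approx0.35$. Beyond this load the posterior has vanishing gradients, although the prior was tuned to avoid them.

### 4.3 Dependence on the activation function

Appendices A–C use only that $|\phi|\le1$, that $\phi$ has bounded derivatives of every order, and that $\phi'(h)\ge c\,e^{-h^2}$ for some $c>0$. Appendix D uses only that $\phi$ is odd and non-decreasing, with $\phi(1)>0$ and $0\le1-\phi\le A\,\mathrm{erfc}$. Rescaling the hidden preactivations replaces $\phi(h)$ by $\phi(h/\sqrt\tau)$ and $v$ by $\tau v$.

For tanh, the first set of conditions holds for arbitrarily small $\tau$. Its noiseless limit therefore exists, with an invertible kernel, for all $\alpha<1$ and all prior variances. For hard tanh, the second set holds for arbitrarily large $\tau$, so its evidence diverges at every $\alpha>0$. The error function is the marginal case between the two.

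## 5 Discussion

The superposition (1) has two regimes at small noise. Below the critical load, the posterior stays with kernels of full rank. Above it, paying once for a network with nearly binary outputs is cheaper than paying for precision on every sample. For $v>1/2$ the network does so by saturating, and the kernel collapses. This form of feature learning is driven by the determinant in the Gaussian likelihood and needs no downscaling of the output.

**Limitations.** The depth is fixed, and (2) requires $P\le D+1$. We do not decide whether the noiseless evidence is finite exactly at $\alpha=\alpha_c$. Our constants are not optimized, and $\kappa_0$ may be far smaller than the noise used in simulations. The results describe equilibrium and do not say how long Langevin training takes to reach it. They are compatible with the perturbative solution of Fischer et al. (2024), which is meant for $\alpha\ll1$.

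**Outlook.** Theorem 2 fixes the total saturation but leaves open how it is divided among the layers. It would also be useful to follow the transition to positive noise and to determine its effect on the test error.

# Appendix

The symbols $\mathbb E$ and $\mathbb P$ refer to the prior. The constant $A$ may change from line to line, and $N$ is always larger than a constant of the same kind. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm.

Set $\epsilon=\sqrt\kappa$ and $m=\min\{\alpha,\alpha_c\}$. For an event $\mathcal B$ let

$$Z(\mathcal B)=\mathbb E\big[1_{\mathcal B}\,e^{-|f-Y|^2/(2\kappa)}\big],$$

and write $Z$ when there is no restriction. Then $Z=(2\pi\kappa)^{P/2}p_\kappa(Y|X)$, and the posterior probability of $\mathcal B$ is $Z(\mathcal B)/Z$. If $\mathcal B$ involves only the hidden layers, integrating out the readout gives

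$$Z(\mathcal B)=\mathbb E\Big[1_{\mathcal B}\det(\mathbb I+C/\kappa)^{-1/2}\,e^{-\frac12Y^{\mathsf T}(C+\kappa\mathbb I)^{-1}Y}\Big]. \tag{4}$$

To prove (3) it suffices to show, for every small $\eta>0$,

$$e^{-AN}\epsilon^{(m+\eta)N}\le Z\le e^{AN}\epsilon^{(m-\eta)N}. \tag{5}$$

## A Small values of the gradient response

We fix one sample and drop its index.

**Lemma 1.** *For $0<b<1/(2v)$ and $0<a<1$,*

$$\mathbb E\,e^{bNQ}\le e^{AN},\qquad \mathbb E\big[\chi^{-aN/2}\,\big|\,h^{(0)},\dots,h^{(L-1)}\big]\le e^{AN+aNQ}. \tag{6}$$

*In particular,*

$$\mathbb E\,\chi^{-aN/2}\le e^{AN}\qquad\text{for }0<a<\alpha_c. \tag{7}$$

*Proof.* Given the earlier layers, $h^{(l)}\sim\mathcal N(0,q\mathbb I)$ with $q\le v$. Hence $\mathbb E\,e^{bNQ}\le(1-2bv)^{-NL/2}$.

Now condition on $h^{(0)},\dots,h^{(L-1)}$. This imposes one linear constraint on the weights and bias of each hidden neuron, so the rows of all weight matrices remain independent and Gaussian. For $1\le l<L$ and $x=\phi(h^{(l-1)})$, each row of $W^{(l)}$ has covariance

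$$\frac gN\mathbb I-\frac{(g/N)^2\,xx^{\mathsf T}}{g|x|^2/N+g_b}\succeq\frac{g\,g_b}{vN}\,\mathbb I .$$

The readout keeps its prior. Put $c=\min\{g_L,gg_b/v\}$.

Define $u^{(L)}=1$ and $u^{(l-1)}=\mathrm{diag}(\phi'(h^{(l-1)}))\,W^{(l)\mathsf T}u^{(l)}$, so that $\chi=|u^{(0)}|^2$. If we also condition on the weights above layer $l$, then $u^{(l-1)}$ is Gaussian with covariance at least $\frac cN|u^{(l)}|^2\,\mathrm{diag}(\phi'(h^{(l-1)}))^2$. Its density is therefore at most

$$\big(2\pi c\,|u^{(l)}|^2/N\big)^{-N/2}\prod_i\phi'\big(h^{(l-1)}_i\big)^{-1}.$$

A ball of radius $r$ has volume at most $(2\pi e/N)^{N/2}r^N$, and $\phi'(h)=2e^{-h^2}/\sqrt\pi$. So the conditional probability of $|u^{(l-1)}|\le r$ is at most $(\Lambda r)^N$, where

$$\Lambda=\sqrt{\frac{\pi e}{4c}}\;\frac{e^{|h^{(l-1)}|^2/N}}{|u^{(l)}|}.$$

Thus $(\Lambda|u^{(l-1)}|)^N$ stochastically dominates a uniform variable on $[0,1]$, and the conditional mean of $|u^{(l-1)}|^{-aN}$ is at most $\Lambda^{aN}/(1-a)$. Applying this for $l=1,\dots,L$ proves the second bound in (6). Taking $b=a$ gives (7). ∎

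## B Dimension-free density bounds

By (2) we may realize the first layer as $h^{(0)}_\mu=\bar h_\mu+\sigma z_\mu$. Here the $z_\mu$ are independent standard Gaussian vectors in $\mathbb R^N$, and $\bar h$ is an independent Gaussian layer with kernel $C^{(0)}-\sigma^2\mathbb I$. Let $\mathcal G$ be generated by $\bar h$ and the parameters of layers $1,\dots,L$. Given $\mathcal G$, the samples are independent, and

$$f_\mu=F_\mu(z_\mu),\qquad|\nabla F_\mu(z_\mu)|^2=\sigma^2\chi_\mu$$

for smooth bounded functions $F_\mu$.

**Lemma 2.** *For each $k$ there is a $\mathcal G$-measurable $M\ge1$ with $|\nabla^jF_\mu(z)|\le M$ for all $\mu$, $z$ and $1\le j\le2k$. It satisfies $\mathbb E\,M^{tN}\le e^{AN}$ for every fixed $t>0$.*

*Proof.* For a vector-valued function $H$ of $z$, let $T_jH$ be the linear map $u\mapsto\nabla^j(u\cdot H)$. By the chain rule, $\nabla^j(u\cdot\phi(H))$ is a sum over partitions of $\{1,\dots,j\}$. Up to a permutation of indices, a partition with block sizes $j_1,\dots,j_p$ contributes

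$$\big(T_{j_1}H\otimes\dots\otimes T_{j_p}H\big)\sum_iu_i\,\phi^{(p)}(H_i)\,e_i^{\otimes p}.$$

The vectors $e_i^{\otimes p}$ are orthonormal, so the sum has norm at most $|u|\sup|\phi^{(p)}|$. Operator norms multiply under tensor products. Also $T_j(WH+b)=(T_jH)W^{\mathsf T}$.

Consequently, if $\|T_jH\|\le B^j$ for $1\le j\le2k$, then $\|T_j(W\phi(H)+b)\|\le(A(1+\|W\|)B)^j$ for the same $j$. Starting from $H=\bar h_\mu+\sigma z$, we may take

$$M=A\prod_{l=1}^L(1+\|W^{(l)}\|)^{2k}.$$

The moment bound follows from independence of the layers and the tail bound $\mathbb P(\|W^{(l)}\|>\sqrt{\max(g,g_L)}\,(2+s))\le e^{-Ns^2/2}$ (Davidson & Szarek, 2001). ∎

The standard density formula of Malliavin calculus contains $|\nabla F|^{-2}$, which would lose a factor of two in the critical load. The next lemma reduces the power to almost one. It uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986), as Kane (2011) does to count level crossings, together with local polynomial approximation in the spirit of Yomdin (1983).

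**Lemma 3.** *Let $0<\eta\le1$, $k=2+\lceil1/\eta\rceil$ and $s=6/\eta$. Let $z$ be standard Gaussian in $\mathbb R^N$. Suppose $F$ is smooth and bounded, with $|\nabla^jF|\le M$ for $1\le j\le2k$, where $M\ge1$. Then for every interval $I$ and $0<r\le1$,*

$$\mathbb P\big(F\in I,\ |\nabla F|\ge r\big)\le AM\,r^{-1-\eta}\,|I|. \tag{8}$$

*If $R=\max\{1,(\mathbb E|\nabla F|^{-s})^{1/s}\}$ is finite, then $F(z)$ has a Lipschitz density $\rho$, and*

$$\|\rho'\|_\infty\le AM^4R^6,\qquad\|\rho\|_\infty\le AM^4R^{1+3\eta}. \tag{9}$$

*Here $A$ depends only on $\eta$.*

*Proof. Step 1: restriction to a random curve.* Let $z'$ be an independent copy of $z$, and set $G(\theta)=F(z\cos\theta+z'\sin\theta)$ for $0\le\theta\le1$. Let $w_n$ be the squared $L^2$ norm of the degree-$n$ Hermite component of $F$. Then

$$\mathbb E\,G(\theta)G(\theta')=\sum_nw_n\cos^n(\theta-\theta'),\qquad\mathbb E|\nabla^jF|^2=\sum_nn(n-1)\cdots(n-j+1)\,w_n .$$

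The derivative of order $2k$ of $\cos^n$ is bounded by $n^{2k}$. Hence $\mathbb E|G^{(k)}(\theta)|^2\le\sum_nn^{2k}w_n\le AM^2$, and $B=\int_0^1|G^{(k)}|$ has mean at most $AM$.

*Step 2: proof of (8).* Divide $[0,1]$ into $J=1+\lfloor(4B/r)^{1/(k-2)}\rfloor$ equal pieces. On each piece, $G'$ is within $r/4$ of its Taylor polynomial $q$ of degree $k-2$. The set $\{|q|\ge3r/4\}$ contains $\{|G'|\ge r\}$ and consists of at most $2k$ intervals. On each of them, $G$ is monotone with $|G'|\ge r/2$. Therefore

$$\mathrm{Leb}\{\theta:G(\theta)\in I,\ |G'(\theta)|\ge r\}\le4kJ\,|I|/r .$$

By Jensen's inequality, $\mathbb EJ\le AMr^{-\eta}$. For each $\theta$, the position and velocity of the curve are independent standard Gaussians. The mean of the left side thus equals $\mathbb P(F\in I,\ |\nabla F\cdot z'|\ge r)$, which is at least $0.3\,\mathbb P(F\in I,\ |\nabla F|\ge r)$. This proves (8).

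*Step 3: the Lipschitz bound.* Put $u=\nabla F/|\nabla F|^2$. The product rule gives

$$|u|=\frac1{|\nabla F|},\qquad|\nabla u|\le\frac{AM}{|\nabla F|^{2}},\qquad|\nabla^2u|\le\frac{AM^2}{|\nabla F|^{3}}.$$

The same upper bounds hold for $\nabla F/(|\nabla F|^2+\tau)$, uniformly in $\tau>0$. Since $s\ge6$, it follows that $u$ belongs to the Gaussian Sobolev space $W^{2,2}$, with norm at most $AM^2R^3$.

The adjoint $\nabla^*$ of the gradient maps $W^{2,2}$ to $W^{1,2}$ with a norm independent of the dimension (Nualart, 2006, Section 1.5). Set $H=\nabla^*u$. As $u\cdot\nabla F=1$, two integrations by parts give, for every test function $\varphi$,

$$\mathbb E\,\varphi''(F)=\mathbb E[\varphi'(F)H]=\mathbb E\big[\varphi(F)(H^2-u\cdot\nabla H)\big].$$

By Cauchy–Schwarz, the second derivative of the law of $F$ is a signed measure of total variation at most $AM^4R^6$. The law has compact support, so the first bound in (9) follows.

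*Step 4: the supremum bound.* Let $I$ have length $R^{-6}$, and take $r=R^{-1-\eta}$. Markov's inequality gives $\mathbb P(|\nabla F|<r)\le(rR)^s=R^{-6}$. For $y\in I$ we obtain

$$\rho(y)\le\frac{\mathbb P(F\in I)}{|I|}+|I|\,\|\rho'\|_\infty\le AMR^{(1+\eta)^2}+1+AM^4 .$$

Since $(1+\eta)^2\le1+3\eta$, this finishes the proof. ∎

## C Upper bound on the evidence

Let $\rho_\mu$ be the density of $f_\mu$ given $\mathcal G$. Joint densities of the outputs are moments of the $\rho_\mu$, as in the theory of occupation densities (Geman & Horowitz, 1980). For a set $S$ of samples, let $C_S$ be the corresponding submatrix of $C$.

**Lemma 4.** *Let $0<\beta<\alpha_c$. There is $c\in(0,1)$ such that every set $S$ of at most $\beta N$ samples satisfies*

$$\mathbb E\prod_{\mu\in S}\|\rho_\mu\|_\infty^{1+c}\le e^{AN},\qquad\mathbb E\,(\det C_S)^{-(1+c)/2}\le e^{AN}. \tag{10}$$

*Proof.* Fix $a\in(\beta,\alpha_c)$. Choose $c$ so small that $\lambda=(1+3c)(1+c)+6c$ satisfies $\lambda\beta<a$. Apply Lemmas 2 and 3 to $F_\mu$, conditionally on $\mathcal G$, with $\eta=c$.

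Once $aN\ge s$, Jensen's inequality and (7) give $\mathbb E\,R_\mu^{aN}\le e^{AN}$. In particular the densities exist almost surely. Hölder's inequality with exponent $a/(\lambda\beta)$ then yields

$$\mathbb E\prod_{\mu\in S}\big(AM^8R_\mu^\lambda\big)\le e^{AN}\,\mathbb E\Big[M^{8\beta N}\max_\mu R_\mu^{\lambda\beta N}\Big]\le e^{AN}. \tag{11}$$

By (9), both $\|\rho_\mu\|_\infty^{1+c}$ and $\|\rho_\mu\|_\infty^{1-c}\|\rho_\mu'\|_\infty^c$ are at most $AM^8R_\mu^\lambda$. This proves the first claim.

For the second, write $|\xi|^c=k_c\int(1-\cos\xi y)|y|^{-1-c}dy$ with a constant $k_c>0$. For a Schwartz function $\rho$, Fourier inversion gives

$$\Big|\int|\xi|^c\hat\rho(\xi)\,d\xi\Big|=\pi k_c\Big|\int\frac{2\rho(0)-\rho(y)-\rho(-y)}{|y|^{1+c}}\,dy\Big|\le A\|\rho\|_\infty^{1-c}\|\rho'\|_\infty^c .$$

The last step splits the integral at $|y|=\|\rho\|_\infty/\|\rho'\|_\infty$. We apply this to $\rho_\mu$ convolved with $\mathcal N(0,\kappa)$. Convolution increases neither norm.

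Put $K=C_S+\kappa\mathbb I$. The characteristic function of the noisy outputs can be computed by conditioning either on the hidden layers or on $\mathcal G$. Comparing the two expressions and using (11),

$$\mathbb E\int\prod_{\mu\in S}|\xi_\mu|^c\,e^{-\frac12\xi^{\mathsf T}K\xi}\,d\xi=\mathbb E\prod_{\mu\in S}\int|\xi|^c\,\hat\rho_\mu(\xi)\,e^{-\kappa\xi^2/2}\,d\xi\le e^{AN}.$$

The integral on the left equals $(2\pi)^{|S|/2}(\det K)^{-1/2}$ times the mean of $\prod_\mu|\xi_\mu|^c$ under $\mathcal N(0,K^{-1})$. A standard Gaussian $\zeta$ has $\mathbb E\ln|\zeta|>-1$. By Jensen's and then Hadamard's inequality, this mean is at least

$$e^{-|S|}\prod_\mu(K^{-1})_{\mu\mu}^{c/2}\ge e^{-|S|}(\det K)^{-c/2}.$$

Hence $\mathbb E(\det K)^{-(1+c)/2}\le e^{AN}$. Let $\kappa\to0$ by monotone convergence. ∎

*Upper bound in (5).* Keep the likelihood factors of a set $S$ of $\lceil(m-\eta)N\rceil$ samples and bound the others by one. Conditional independence and (10) give

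$$Z\le\mathbb E\prod_{\mu\in S}\sqrt{2\pi}\,\epsilon\,\|\rho_\mu\|_\infty\le e^{AN}\epsilon^{(m-\eta)N}.$$

*The limit for $\alpha<\alpha_c$.* Lemma 4 now applies to all samples. So $C$ is almost surely invertible, and $\mathcal N(Y|0,C+\kappa\mathbb I)$ is dominated by $(\det C)^{-1/2}$, whose mean is at most $e^{AN}$. By dominated convergence, the likelihood converges in $L^1$ to the positive function $\mathcal N(Y|0,C)$. This gives the convergence of the evidence and of the posterior claimed in Theorem 1.

## D Lower bound on the evidence

Given the previous layer, the neurons of a hidden layer are independent. Each has preactivations $h_\mu=\omega\cdot\psi_\mu$, where $\omega$ is standard Gaussian and

$$\psi_\mu=\big(\sqrt{g/N}\,\phi(h^{(l-1)}_\mu),\sqrt{g_b}\big).$$

In layer $0$ we have $\psi_\mu=(\sqrt{g_0/D}\,x_\mu,\sqrt{g_b})$ instead. In all cases $|\psi_\mu|^2\le v$.

For a symmetric set $U=-U$, symmetrizing the Gaussian density and using $\cosh\ge1$ gives the standard shift inequality

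$$\mathbb P(\omega\in\omega_0+U)\ge e^{-|\omega_0|^2/2}\,\mathbb P(\omega\in U). \tag{12}$$

### D.1 Carrying the labels to the last layer

Call a neuron *$T$-coding* if $y_\mu h_\mu\ge T$ for all $\mu$. The inequality of Šidák (1967) gives

$$\mathbb P(|\omega\cdot\psi_\mu|\le1\text{ for all }\mu)\ge\prod_\mu\mathbb P(|\omega\cdot\psi_\mu|\le1)\ge e^{-AN}.$$

So if $y_\mu\,\omega_0\cdot\psi_\mu\ge T+1$ for all $\mu$, then by (12) a neuron is $T$-coding with probability at least $e^{-AN-|\omega_0|^2/2}$.

In layer $0$, condition (2) lets us solve $\omega_0\cdot\psi_\mu=2y_\mu$ with $|\omega_0|^2\le4P/\sigma^2$. In a later layer, suppose that $n$ neurons of the previous layer are $1$-coding. Putting equal weights on them gives a suitable $\omega_0$ with

$$|\omega_0|^2=\frac{N(T+1)^2}{g\,n\,\phi(1)^2}.$$

Fix an integer $n\ge1/(\eta g\phi(1)^2)$ and let $T=\sqrt{\ln(1/\epsilon)}$. Let $\mathcal E$ be the event that the first $n$ neurons of each layer $0,\dots,L-2$ are $1$-coding and the first neuron of layer $L-1$ is $T$-coding. Since $(T+1)^2/2\le T^2+1$,

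$$\mathbb P(\mathcal E)\ge e^{-AN}\epsilon^{\eta N}.$$

On $\mathcal E$, the activation of this last neuron differs from $y_\mu$ by at most $\mathrm{erfc}(T)\le\epsilon$. Write $C=\Psi\Psi^{\mathsf T}$, where $\Psi$ has rows $(\sqrt{g_L/N}\,\phi(h^{(L-1)}_\mu),\sqrt{g_b})$. Using only this neuron in the readout shows that

$$Y^{\mathsf T}(C+\kappa\mathbb I)^{-1}Y=\min_\omega\Big\{|\omega|^2+\frac{|Y-\Psi\omega|^2}{\kappa}\Big\}\le\frac N{g_L}+P. \tag{13}$$

The rank of $C$ is at most $r_0=\min\{P,N+1\}$, and its trace is at most $AP$. The inequality of arithmetic and geometric means gives $\det(\mathbb I+C/\kappa)\le e^{AN}\epsilon^{-2r_0}$. With (4) and (13),

$$Z\ge e^{-AN}\epsilon^{\min\{P,N+1\}+\eta N}. \tag{14}$$

### D.2 Saturating the last layer

We now add conditions on the remaining neurons of layers $L-2$ and $L-1$. The conditional probability bounds of D.1 hold whatever these neurons do, so all the bounds multiply. Choose $\tau>0$ with $(2-(4+16g)\tau)(1+\eta)>2$.

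*Layer $L-2$.* Consider the symmetric event that $\sum_{j>n}(\omega_j\cdot\psi_\mu)^2\le2vN$ for all $\mu$. By a chi-squared tail bound, its probability is at least $1-Pe^{-N/7}\ge1/2$. Shift the bias of each neuron $j>n$ by $2t_0$. For constant $t_0$, the shifted event has probability at least $e^{-AN}$ by (12).

On the shifted event, for each $\mu$, at most $2vN/t_0^2$ of these neurons have preactivation below $t_0$. For large $t_0$ and $N$ this gives

$$\frac1N\sum_j\big(1-\phi(h^{(L-2)}_{\mu j})\big)\le\frac{2n}N+\frac{4v}{t_0^2}+\mathrm{erfc}(t_0)\le\tau .$$

*Layer $L-1$.* Let $\psi_*=(\sqrt{g/N}\,\mathbf 1,\sqrt{g_b})$, so that $|\psi_*|^2=v$. By the last display, the vectors $\psi_\mu$ of this layer satisfy

$$\psi_*\cdot\psi_\mu\ge v(1-\tau),\qquad|\psi_\mu-\psi_*|^2\le2g\tau .$$

Put $t=\sqrt{(1+\eta)\ln(1/\epsilon)}$. By Markov's inequality, the symmetric set

$$U=\Big\{\omega:\ |\omega\cdot\psi_*|\le2\sqrt v,\quad\frac1P\sum_\mu\cosh\big(4t\,\omega\cdot(\psi_\mu-\psi_*)\big)\le4e^{16g\tau t^2}\Big\}$$

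has probability at least $1/2$. We require $\omega_i\in t\psi_*/v+U$ for $i=2,\dots,N$. By (12), this has probability at least

$$2^{-N}e^{-Nt^2/(2v)}=2^{-N}\epsilon^{(1+\eta)N/(2v)}.$$

The Chernoff bound $\mathrm{erfc}(h)\le2e^{t^2-2th}$ holds for all real $h$. For each of these neurons it gives

$$\frac1P\sum_\mu\big(1-\phi(h^{(L-1)}_{\mu i})\big)^2\le32\exp\Big(-\big(2-(4+16g)\tau\big)t^2+8t\sqrt v\Big)\le A\kappa,$$

where the last step uses the choice of $\tau$.

Every neuron of the last hidden layer now has an activation vector within $\sqrt{AP\kappa}$ of $\mathrm{span}(\mathbf 1,Y)$. So the trace of $C$ on the orthogonal complement is at most $AP\kappa$. Hadamard's inequality in a basis adapted to this splitting, together with $1+x\le e^x$, yields

$$\det(\mathbb I+C/\kappa)\le(1+AP/\kappa)^2e^{AP}.$$

With (4) and (13),

$$Z\ge e^{-AN}\epsilon^{(1+\eta)N/(2v)+\eta N+2}. \tag{15}$$

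Since $m=\min\{\alpha,1,1/(2v)\}$ and $\eta$ is arbitrary, (14) and (15) give the lower bound in (5). The divergence for $\alpha>\alpha_c$ follows from (3) with $\eta<(\alpha-\alpha_c)/2$. This completes the proof of Theorem 1. ∎

## E Structure of the posterior

We prove Theorem 2, and may assume that $\delta$ is small. Call an event $\mathcal B$ *negligible* if

$$Z(\mathcal B)\le e^{AN}\epsilon^{(m+c')N}$$

for some constant $c'>0$. A union of at most $e^{AN}$ such events, with common constants, is again negligible. By (5), a negligible event has posterior probability at most $e^{AN}\epsilon^{c'N/2}$. This is below $e^{-N}$ for $\kappa\le\kappa_0$, with $\kappa_0$ independent of $N$. It therefore suffices to show that each claim fails only on a negligible event. We use $Z(\mathcal B)\le\mathbb P(\mathcal B)$ throughout.

### E.1 Below the critical load

Here $m=\alpha$. If $d_\kappa<1-\delta$, then $\det C<\kappa^{\delta P}$, and so

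$$\det(\mathbb I+C/\kappa)^{-1/2}\le\epsilon^P(\det C)^{-1/2}\le\epsilon^{P+c\delta P}(\det C)^{-(1+c)/2}.$$

By (4) and (10), this event is negligible.

Next fix $\mu$, and let $\mathcal B$ be the event that $\chi_\mu<\kappa^\delta$ or $Q_\mu>\delta\ln(1/\kappa)$. By Lemma 1 and Markov's inequality, $\mathbb P(\mathcal B)\le e^{AN}\epsilon^{c'N}$ for some $c'>0$. Drop the likelihood factor of sample $\mu$. Hölder's inequality and (10) give

$$Z(\mathcal B)\le\mathbb E\Big[\mathbb P(\mathcal B|\mathcal G)\prod_{\nu\ne\mu}\sqrt{2\pi}\,\epsilon\,\|\rho_\nu\|_\infty\Big]\le e^{AN}\epsilon^{P-1}\,\mathbb P(\mathcal B)^{c/(1+c)}.$$

So $\mathcal B$ is negligible. A union over $\mu$ proves (a).

### E.2 Vanishing gradients

Now $m=\alpha_c$, and we take $\delta<\alpha-\alpha_c$. By (7),

$$\mathbb P(\chi_\mu<\kappa^{1+\delta})\le e^{AN}\epsilon^{(1+\delta)aN}.$$

Choosing $a$ close to $\alpha_c$ shows that this event is negligible for every $\mu$.

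For the other direction, fix a set $S'$ of $\lceil\delta N\rceil$ samples. Let $\mathcal B$ be the event that $\chi_\mu>\kappa^{1-\delta}$ for all $\mu\in S'$. Put $\eta=\delta^2/4$, and choose a set $S$ of $\lfloor(\alpha_c-\eta)N\rfloor$ samples disjoint from $S'$.

Apply (8) with $r=\sigma\epsilon^{1-\delta}$. Given $\mathcal G$, the law of $f_\mu$ restricted to $\chi_\mu>\kappa^{1-\delta}$ has density at most $AM\epsilon^{-(1-\delta)(1+\eta)}$. After integration against its likelihood factor, each sample in $S'$ thus contributes at most $AM\epsilon^{\delta-\eta}$. By Hölder's inequality, Lemma 2 and (10),

$$Z(\mathcal B)\le\mathbb E\Big[(AM\epsilon^{\delta-\eta})^{|S'|}\prod_{\nu\in S}\sqrt{2\pi}\,\epsilon\,\|\rho_\nu\|_\infty\Big]\le e^{AN}\epsilon^{(\alpha_c+\delta^2-3\eta)N}.$$

So $\mathcal B$ is negligible. A union over the at most $2^P$ sets $S'$ proves (b).

### E.3 Saturation and collapse

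Assume in addition that $\alpha_c=1/(2v)<1$, and write $\ell=\ln(1/\epsilon)=\frac12\ln(1/\kappa)$. By (6), for $0<b<\alpha_c$ and $x>0$,

$$\mathbb P(Q_\mu\ge x\ell)\le e^{AN}\epsilon^{xbN}. \tag{16}$$

Taking $b$ close to $\alpha_c$ shows that $Q_\mu>(1+\delta)\ell$ is negligible.

Fix $a\in(\alpha_c,1)$. Markov's inequality and both bounds in (6) give

$$\begin{aligned}\mathbb P\big(\chi_\mu\le\kappa^{1-\delta'},\ Q_\mu<(1-\delta)\ell\big)&\le e^{AN}\epsilon^{(1-\delta')aN}\,\mathbb E\big[e^{aNQ_\mu};\,Q_\mu<(1-\delta)\ell\big]\\&\le e^{AN}\epsilon^{[\,b+\delta(a-b)-\delta'a\,]N}.\end{aligned}$$

The bracket in the exponent exceeds $\alpha_c$ when $b$ is close to $\alpha_c$ and $\delta'\le\delta$ is small. So this event is negligible. By E.2 with tolerance $\delta'$, outside a negligible event all but $\delta'N$ samples have $\chi_\mu\le\kappa^{1-\delta'}$. Together these facts prove the claim about $Q_\mu$ in (c).

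Finally, let $\mathcal H$ be the event that $\max_\mu Q_\mu\ge(1-\delta'')\ell$. We have just shown that its complement is negligible for every $\delta''>0$. The event $\mathcal H\cap\{d_\kappa>\delta\}$ involves only the hidden layers, and on it $\det(\mathbb I+C/\kappa)^{-1/2}\le\epsilon^{\delta P}$. By (4) and (16),

$$Z\big(\mathcal H\cap\{d_\kappa>\delta\}\big)\le\epsilon^{\delta P}\,\mathbb P(\mathcal H)\le e^{AN}\epsilon^{\delta P+(1-\delta'')bN}.$$

For small $\delta''$ and $b$ close to $\alpha_c$, this event is negligible too. Hence $d_\kappa\le\delta$ outside a negligible event, which completes the proof of Theorem 2. ∎
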